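# The Price of Polynomial Time in Latent Class Estimation: Exact Efficiency Bounds for Rarely Mastered DINA Items under the Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic algorithms for latent variable models aim at the accuracy of marginal maximum likelihood when the latent space is too large to sum over. We ask how much of that accuracy any polynomial-time algorithm can deliver, and give an exact answer for a class of DINA models. These models have $K$ independent attributes, three single-attribute items per attribute, and otherwise an arbitrary $\mathbf Q$-matrix with distinct rows of bounded weight. Item parameters lie in fixed ranges, and the sample size is polynomial in $K$. Our lower bounds assume the planted clique conjecture for circuits at a suitable constant density, in its hypergraph form if some item requires more than two attributes.

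When all prevalences are at most $K^{-\gamma}$ with $\gamma>1/2$, we determine the best local asymptotic variance attainable in polynomial time, including its constant, for both parameters of every multi-attribute item. It is attained by a least-squares estimator that reads only seven items to calibrate a two-attribute item. Now suppose that the test covers all pairs of attributes and that prevalences have order $K^{-\gamma}$. For $0<\gamma<1/2$, the Fisher bound is attainable in polynomial time. For $1/2<\gamma<1$, polynomial time squares the number of respondents needed to estimate the slipping parameter of such an item. A polynomial loss also occurs with uniformly distributed attributes, in a design whose items require $O(\log K)$ attributes.

## 1 Introduction

Restricted latent class models describe test responses through a vector of binary attributes. The best known is the DINA model (Junker and Sijtsma, 2001), in which the success probability on an item depends only on whether all the required attributes are mastered. Its identifiability is well understood (Xu, 2017; Gu and Xu, 2019). In particular, three single-attribute items for each attribute suffice.

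Two kinds of estimators are in common use for latent variable models. Marginal maximum likelihood (MML; Bock and Aitkin, 1981) uses the whole response pattern, and its large-sample variance is the inverse Fisher information. Limited-information methods, such as composite likelihood (Jöreskog and Moustaki, 2001), use a few items at a time. They are cheaper and generally less accurate.

With $K$ attributes, the marginal likelihood is a sum over $2^K$ profiles. Stochastic algorithms replace this sum by draws from the posterior distribution (Cai, 2010; Atchadé, Fort and Moulines, 2017). Zhang and Chen (2022) unified such methods in a stochastic proximal framework, illustrated it on DINA data, and suggested it as a general tool for high-dimensional latent variable models. Equivalence of a stochastic algorithm to maximum likelihood has since been proved for other models (Frazier, Loaiza-Maya and Nibbering, 2026). The theory of Zhang and Chen, however, fixes the model and assumes a suitable sampler. It leaves open whether the accuracy of MML can be reached at a cost polynomial in $K$, by their algorithm or any other. If it cannot, one would like to know what the right benchmark is.

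We settle both questions for DINA models with independent attributes and rarely mastered items, assuming the planted clique conjecture. Call the *subtest* of an item the set of items that require no attribute beyond those it requires. Under the conditions of Section 4, and for polynomial sample sizes, we prove the following.

1. For local inference about its parameters, the subtest is asymptotically sufficient as far as polynomial-time procedures are concerned (Theorem 4.2).
2. A simple regression on the subtest is locally asymptotically minimax among all polynomial-time estimators, with the exact constant (Theorem 4.3).
3. In rich enough designs the remaining items carry almost all the Fisher information about the slipping parameter. Exhaustive search can extract it (Theorem 4.4).

So in these designs a limited-information estimator loses a power of $K$ against the Fisher bound, and yet no polynomial-time algorithm improves on it. For rare attributes, the loss appears when prevalences fall below $K^{-1/2}$.

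Worst-case hardness of posterior computation (Dagum and Luby, 1993) does not imply such results, because data from the model are not worst-case and an estimator need not compute a posterior. Reductions from planted clique have established gaps between statistical and computational rates in many problems (Berthet and Rigollet, 2013; Hajek, Wu and Xu, 2015; Brennan, Bresler and Huleihel, 2018). Here the model is identifiable, root-$N$ estimation is easy, and the object sought is the constant in the asymptotic variance. Each respondent also supplies a fresh planted instance, so the small advantages that the conjecture permits accumulate over the sample.

The closest technical work is that of Hirahara and Shimizu (2024), who amplify planted clique hardness by subsampling vertices, and Nagda and Raghavendra (2025), who derive the optimal distinguishing advantage from the conjecture using low-degree expansions and hypercontractivity. Our Lemma 4.1 combines their ideas with the minimax proof of the dense model theorem (Reingold et al., 2008; Mironov et al., 2009). Cryptographic separations between computational and unrestricted information measures appear in Meyer et al. (2025).

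Section 2 describes the model, and Section 3 the estimator. Section 4 states the theory, and Section 5 works out the loss of efficiency in two designs. Section 6 concludes. Proofs are in the appendices.

## 2 Estimation of Restricted Latent Class Models

### 2.1 Problem Setup

Each of $N$ independent respondents has independent attributes $\xi_k\sim\mathrm{Bernoulli}(\rho_k)$, $k=1,\dots,K$. The known $\mathbf Q$-matrix lists the attributes required by each item. The ideal response $\eta_j$ is the product of the attributes required by item $j$. Given the attributes, responses are independent and
$$
\mathbb P(Y_j=1\mid\boldsymbol\xi)=\theta_{j,\eta_j}.
$$
Thus $\theta_{j0}$ is the guessing parameter and $1-\theta_{j1}$ is the slipping parameter. The vector $\beta$ of all prevalences and item parameters is unknown.

Every attribute has exactly three *anchors*, which are items requiring that attribute alone. The attributes are partitioned into *blocks*. Every other item is called *composite* and requires a union of at least two and at most $r$ blocks. No two composite items require the same union. On a first reading, one may take the blocks to be single attributes.

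Let $z_b$ indicate mastery of all the attributes in block $b$. Define
$$
\pi_b=\mathbb P(z_b=1\mid\text{responses to the anchors of block } b),\qquad
\lambda=\max\Big\{1,\sum_b\mathbb P(z_b=1)\Big\}.
$$
Let $\bar\pi$ be the largest value of $\pi_b$ over all blocks and response patterns.

Fix a composite item $j$ with set of blocks $T$, and abbreviate $\eta_j,\theta_{j0},\theta_{j1}$ to $\eta,\theta_0,\theta_1$. Let $Z$ be the responses to its subtest, and $W$ all the other responses. Write $Z=(X,Y_j)$, and set
$$
\pi=\mathbb P(\eta=1\mid X),\qquad m=\mathbb E\pi=\mathbb P(\eta=1),\qquad v=\operatorname{Var}(\pi).
$$

Limits are taken as $K\to\infty$, along arbitrary sequences of designs, parameters, items and sample sizes satisfying the stated conditions. A *polynomial-time* procedure is a sequence of possibly randomized Boolean circuits of size $K^{O(1)}$. Estimates are returned as fixed-point binary numbers. This definition allows arbitrary preprocessing of the design.

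### 2.2 Rare Attributes

Let every block be a single attribute. Then $\mathbf Q$ consists of three identity matrices and any collection of distinct rows of weight between $2$ and $r$. The matrix in Study III of Zhang and Chen (2022) has this form. We consider prevalences of order $K^{-\gamma}$, so that a respondent has about $K^{1-\gamma}$ attributes.

### 2.3 Uniformly Distributed Attributes

The same study generates data with $\rho_k=1/2$ and with all slipping and guessing parameters in $[0.05,0.2]$. We keep these values and enlarge the design. Put $\kappa=19^3/(1+19^3)$. Take $n=\lceil 2^L\kappa^{-L/2}\rceil$ blocks of $L$ attributes each, so that $K=nL$, and include one composite item for each pair of blocks. Here $r=2$, and each item requires at most $2\log_2K$ attributes.

## 3 Subtest Regression Algorithm

### 3.1 General Algorithm

By local independence, $\mathbb E(Y_j\mid X)=\theta_0+(\theta_1-\theta_0)\pi$. Bayes' rule gives
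$$
\pi=\frac{f(\mathbf 1)}{\sum_{a\in\{0,1\}^T}f(a)},\qquad
f(a)=\prod_{b\in T}\pi_b^{a_b}(1-\pi_b)^{1-a_b}\prod_{j'}\mathbb P(Y_{j'}\mid z_T=a),\tag{3.1}
$$
where $j'$ runs over the other composite items of the subtest. Each $\pi_b$ is the product of the anchor-based posterior probabilities of the attributes in block $b$.

**Algorithm 1 (Subtest Regression).**

**Input:** The responses to the subtest of item $j$.

1. **Anchor step.** For each attribute required by item $j$, label its anchors $1,2,3$. Compute their empirical means $\bar y_l$, covariances $C_{ll'}$ and joint third central moment $C_{123}$. Set
$$
s=\frac{C_{123}}{\sqrt{C_{12}C_{13}C_{23}}},\qquad
\hat\rho=\frac12\Big(1-\frac{s}{\sqrt{s^2+4}}\Big),\qquad
\hat d_1=\sqrt{\frac{C_{12}C_{13}}{C_{23}\,\hat\rho(1-\hat\rho)}}.
$$
Estimate the two success probabilities of anchor 1 by $\bar y_1-\hat\rho\hat d_1$ and $\bar y_1+(1-\hat\rho)\hat d_1$. Treat anchors 2 and 3 symmetrically.
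2. **Recursive step.** Apply the algorithm to every other composite item of the subtest. Each of these requires fewer blocks than item $j$.
3. **Regression step.** Insert the estimates into (3.1) to obtain $\hat\pi^{(i)}$ for respondent $i$. Fit the least-squares line of $Y_{ij}$ on $\hat\pi^{(i)}$.

**Output:** The fitted values $\hat\theta_0$ and $\hat\theta_1$ at $0$ and $1$. If a step is undefined, return $1/2$.

**Remark 1 (Cost).** For fixed $r$ and single-attribute blocks, the algorithm uses $O(N)$ arithmetic operations, whatever the value of $K$. For a two-attribute item, it reads that item and six anchors.

### 3.2 Comparison with Related Algorithms

The ingredients of Algorithm 1 are classical. The anchor step is the moment solution of a two-class model (Anderson, 1954). The last step is regression calibration (Carroll et al., 2006), used here as in stepwise latent class analysis (Bakk and Kuha, 2018). Moment methods are also known for the related noisy-or networks (Halpern and Sontag, 2013; Arora et al., 2017). Our contribution is the proof of optimality.

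Moment methods can be nearly efficient because the full likelihood contains little further information, as in the low-signal models of Balanov, Bendory and Edidin (2026). In the designs of Section 5 it contains far more, and the obstacle is computational.

## 4 Theoretical Properties

We use the following conditions. The constants in them, including $r$ and $\varepsilon\in(0,1)$, do not depend on $K$.

**H1.** The design is as in Section 2.1, blocks have size $O(\log K)$, and $0<\rho_k\le1/2$. Every item has $\theta_{j0}\in[l_0,u_0]$ and $\theta_{j1}\in[l_1,u_1]$, where $0<l_0<u_0<l_1<u_1<1$.

**H2.** $\lambda\bar\pi\le K^{-\varepsilon}$.

**H3.** The following holds for some constant $0<q\le(l_0/u_1)^{2^r-r-1}$. Consider testing a random $r$-uniform hypergraph on $V$ vertices with edge probability $q$ against the same hypergraph with a clique planted on $k$ uniformly chosen vertices. For all $\alpha,c>0$, all large $V$ and all $k\le V^{1/2-\alpha}$, every circuit of size at most $V^c$ has error probabilities summing to more than $1/3$.

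Condition H2 says that mastery of a block stays unlikely after its anchors are seen. In Section 2.2 it holds if $\max_k\rho_k=O(K^{-\gamma})$ with $\gamma>1/2$.

Condition H3 is our only unproved assumption. For $r=2$ it is the planted clique conjecture (Jerrum, 1992; Hajek, Wu and Xu, 2015), stated for circuits. The usual density $q=1/2$ suffices when $l_0\ge u_1/2$, and $q=1/19$ suffices for Section 2.3. For $r>2$ it is the hypergraph planted clique conjecture (Zhang and Xia, 2018; Luo and Zhang, 2020) at density $q$.

Counting edges detects a planted clique with an inverse-polynomial advantage. Hence polynomially many planted graphs cannot simply be replaced by null graphs. Our first lemma provides a replacement that does work.

Let $\mathcal P_0$ be the law of a hypergraph on $M$ vertices in which each set of size $2,\dots,r$ is an edge independently with probability $q$. To obtain $\mathcal P_1$, also label each vertex independently with probability $p$, and add all such sets that consist of labelled vertices.

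**Lemma 4.1.** *Assume H3, and fix $\alpha\in(0,1/2)$ and $c>0$. For all large $M$ and every $p\in[M^{-1},M^{-1/2-\alpha}]$, there is a law $\mathcal P_*$ such that*
$$
\Big|\frac{d\mathcal P_*}{d\mathcal P_0}-1\Big|\le2M^{-\alpha/4}\ \text{ everywhere},\qquad
|\mathcal P_*(\phi=1)-\mathcal P_1(\phi=1)|\le M^{-c}
$$
*for every circuit $\phi$ of size at most $M^c$.*

Fix a reference parameter $\beta$. From the data $\mathbf Y$, form $\mathbf Y^*$ by keeping each $Z_i$ and redrawing $W_i$ from $\mathbb P_\beta(\,\cdot\mid Z_i)$. Thus $\mathbf Y^*$ uses only the subtest. Let $\beta'$ satisfy H1 and differ from $\beta$ only in the prevalences and item parameters of the subtest. Define
$$
\Delta(\beta')=\sum_{a,Z}\frac{\{\mathbb P_{\beta'}(z_T=a,Z)-\mathbb P_\beta(z_T=a,Z)\}^2}{\mathbb P_{\beta'}(Z)}.
$$

**Theorem 4.2.** *Assume H1–H3 at $\beta$, and let $\delta=\varepsilon^2/100$. For every $c>0$ and all large $K$, the following holds for all such $\beta'$, all $N\le K^c$ and all circuits $\phi$ of size at most $K^c$:*
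$$
\big|\mathbb P_{\beta'}\{\phi(\mathbf Y)=1\}-\mathbb P_{\beta'}\{\phi(\mathbf Y^*)=1\}\big|\le K^{-c}+K^{-\delta}\sqrt{N\Delta(\beta')}.
$$

The right side vanishes on the local neighbourhoods $N\Delta=O(1)$. There, the theorem applies to tests and confidence intervals as well as to estimators.

We now identify the optimal variance. Fix $x\in\{0,1\}$, and put
$$
\omega(u)=1+\frac{(x-m)(u-m)}{v},\qquad
\sigma_x^2=\frac{\theta_0(1-\theta_0)}{N}\Big\{1+\frac{(x-m)^2}{v}\Big\}.
$$
Obtain $\beta_h$ from $\beta$ by adding $h\sigma_x\omega(u)/\omega(x)$ to $\theta_u$, for $u=0,1$. Under $\beta_h$, the parameter of interest equals $\theta_x+h\sigma_x$.

**Theorem 4.3.** *Assume H1 and H2.*

*(a) If $Nv\to\infty$, then Algorithm 1 satisfies $(\hat\theta_x-\theta_x)/\sigma_x\Rightarrow\mathcal N(0,1)$.*

*(b) Assume also H3, $N\le K^{O(1)}$ and $Nv\to\infty$. Let $(\theta_0,\theta_1)$ stay in a compact subset of $(l_0,u_0)\times(l_1,u_1)$. For every polynomial-time estimator $\tilde\theta$ and every bounded, continuous, nondecreasing loss $\ell\ge0$,*
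$$
\lim_{H\to\infty}\liminf_{K\to\infty}\sup_{|h|\le H}
\mathbb E_{\beta_h}\,\ell\Big(\frac{|\tilde\theta-\theta_x-h\sigma_x|}{\sigma_x}\Big)\ \ge\ \mathbb E\,\ell(|\mathcal N(0,1)|).
$$
*Algorithm 1 attains equality.*

*(c) Assume H3, $N\le K^{O(1)}$ and $Nv\to0$. Let $\beta'$ differ from $\beta$ only in $\theta_1$, which may take any value in $[l_1,u_1]$. Then the error probabilities of every polynomial-time test of $\beta$ against $\beta'$ sum to $1-o(1)$.*

The lower bounds hold even if the parameters of all other items and all prevalences are known. Algorithm 1 knows none of them. The lower bounds also cover estimators built for larger restricted latent class models, with or without penalties, when the data come from this submodel. In particular, they cover every polynomial-time implementation of the stochastic proximal algorithm, whatever its sampler.

For the comparison with unlimited computation, we need a rich design.

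**H4.** There is a composite item for every pair of blocks. Moreover, $\sum_b\mathbb P(z_b=1)\ge K^\varepsilon$ and $\min_b\mathbb P(z_b=1)\ge K^{-1/\varepsilon}$.

Let $I(\beta)$ be the Fisher information of one respondent for the entire vector $\beta$. Put
$$
\tau_x^2=\frac{\theta_x(1-\theta_x)}{N\,\mathbb P(\eta=x)}.
$$
This is the variance one would obtain by observing the attributes.

**Theorem 4.4.** *Assume H1 and H4. The diagonal entry of $\{NI(\beta)\}^{-1}$ for $\theta_x$ is $(1+o(1))\tau_x^2$. If $N\le K^{O(1)}$ and $N\mathbb P(\eta=x)\to\infty$, an estimator $\check\theta_x$ based on exhaustive search, which does not use $\beta$, satisfies $(\check\theta_x-\theta_x)/\tau_x\Rightarrow\mathcal N(0,1)$.*

Under H1–H4, the price of polynomial time for the slipping parameter is therefore
$$
\frac{\sigma_1^2}{\tau_1^2}=(1+o(1))\,\frac{\theta_0(1-\theta_0)}{\theta_1(1-\theta_1)}\cdot\frac{\mathbb E\pi}{\operatorname{Var}(\pi)}.\tag{4.1}
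$$
Some hardness assumption is unavoidable. If NP had polynomial-size circuits, the search in Theorem 4.4 could be carried out by such circuits.

## 5 Efficiency Study

### 5.1 Study I: Rare Attributes

**Corollary 5.1.** *In Section 2.2, assume H1 and $\rho_k\in[K^{-\gamma},2K^{-\gamma}]$. Suppose that there is an item for every pair of attributes and that $N\le K^{O(1)}$. Let item $j$ require $t\ge2$ attributes.*

*(a) If $0<\gamma<1$, the Fisher bound for its slipping parameter has order $K^{t\gamma}/N$. Exhaustive search attains it when $N/K^{t\gamma}\to\infty$.*

*(b) If $0<\gamma<1/2$, a polynomial-time estimator attains it under the same condition.*

*(c) If $1/2<\gamma<1$ and H3 holds, Theorem 4.3 applies with $\sigma_1^2\asymp K^{2t\gamma}/N$. Consistent polynomial-time estimation is possible when $N/K^{2t\gamma}\to\infty$ and impossible when $N/K^{2t\gamma}\to0$.*

In case (c), for an item requiring attributes $1$ and $2$, the optimal variance is
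$$
\sigma_1^2=(1+o(1))\frac{\theta_0(1-\theta_0)}{N\rho_1^2\rho_2^2(\chi-1)},\qquad
\chi=\prod_{l}\Big\{\frac{\theta_{l1}^2}{\theta_{l0}}+\frac{(1-\theta_{l1})^2}{1-\theta_{l0}}\Big\},\tag{5.1}
$$
where $l$ runs over the six anchors. The loss (4.1) has order $K^{2\gamma}$. For $r=2$ and $\gamma$ near one, this is nearly the length of the test.

### 5.2 Study II: Uniformly Distributed Attributes

**Corollary 5.2.** *The design of Section 2.3 satisfies H1, H2 and H4. Hence Theorems 4.2–4.4 apply under the planted clique conjecture for graphs at density $1/19$. For every composite item, the ratio (4.1) grows at least as a fixed positive power of $K$. If the anchors have slipping and guessing parameters $0.2$, it exceeds $K^{0.53}$ for large $K$.*

## 6 Concluding Remarks

Under the planted clique conjecture, identifiability and a tractable complete-data likelihood do not make the Fisher bound attainable in polynomial time. In the hard designs above, the attainable benchmark is the information in a small subtest. Standard errors based on the full Fisher information would overstate the precision that any polynomial-time estimator can guarantee.

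The results are asymptotic in $K$ and say nothing against MML for tests with few attributes. They do not apply to item factor analysis with normal factors, where the posterior is log-concave. The critical exponent $\gamma=1/2$ remains open, as does the exact bound for dependent attributes. We also do not know whether a loss can occur when prevalences are bounded away from zero and items require a bounded number of attributes.

## Appendix

Throughout, $C$ denotes a constant that does not depend on $K$ or $N$. A quantity is *negligible* if it is $O(K^{-c})$ for every $c$. A test may use any auxiliary randomness that is independent of its input, since this randomness can be fixed without increasing the sum of its error probabilities.

### A Proof of Lemma 4.1

We start with a variance bound that remains useful for very rare events. The expansion by isomorphism types goes back to Janson and Nowicki (1991), and its use here follows the ideas of Nagda and Raghavendra (2025).

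A *system* on a vertex set consists of independent variables $z_i\sim\mathrm{Bernoulli}(p)$, one for each vertex, and $e_S\sim\mathrm{Bernoulli}(q)$, one for each set of size $2,\dots,r$.

**Lemma A.1.** *Let $1/M\le p\le1/2$. Let $f$ be a $[0,1]$-valued function of a system on $M$ vertices, with mean $\mu$. Given a system on $V\ge M$ vertices, let $U$ be the average of $f$ over all injections $[M]\to[V]$. For every integer $D\ge1$ and even integer $\nu\ge2$,*
$$
\operatorname{Var}U\le C_{D,\nu,q,r}\,\frac MV\,\mu^{2-2/\nu}+\Big(\frac MV\Big)^{D+1}.
$$

*Proof.* Symmetrizing $f$ over vertex permutations changes neither $U$ nor $\mu$, so assume that $f$ is symmetric. Standardize all the variables. Products of distinct standardized variables form an orthonormal basis. The *support* of a product is the set of vertices it involves.

Group the nonconstant products into orbits $o$ under vertex permutations. An orbit with support size $d=d(o)$ has $n_o(M)=c_o\binom Md$ members, with $c_o\ge1$. Let $B_o^M$ be their sum divided by $\sqrt{n_o(M)}$. These functions are orthonormal, and
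$$
f=\mu+\sum_of_oB_o^M,\qquad\sum_of_o^2\le1.
$$
A uniform injection maps a given product to a uniform member of the corresponding orbit on $[V]$. Averaging therefore maps $B_o^M$ to $\{n_o(M)/n_o(V)\}^{1/2}B_o^V$, which gives
$$
\operatorname{Var}U\le\sum_of_o^2(M/V)^{d(o)}.
$$
Orbits with $d>D$ contribute at most $(M/V)^{D+1}$. The other orbits are bounded in number, and Hölder's inequality gives $|f_o|\le\mu^{1-1/\nu}\|B_o^M\|_\nu$. It remains to bound this norm by a constant.

Expand $\mathbb E(B_o^M)^\nu$ as $n_o(M)^{-\nu/2}$ times a sum over $\nu$-tuples of products. A term vanishes if some vertex lies in exactly one support, since some centred variable then occurs exactly once. A standardized label has variance one and absolute value at most $\sqrt M$. So the label of a vertex lying in $l\ge2$ supports contributes a factor of absolute value at most $M^{l/2-1}$. The edge variables contribute a bounded factor.

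A term involving $u$ vertices is thus at most $CM^{\nu d/2-u}$, and there are at most $CM^u$ such terms. Since $u\le\nu d$ and $n_o(M)\ge(M/d)^d$, the moment is bounded. ∎

**Lemma A.2.** *In the setting of Lemma 4.1, put $\epsilon_M=2M^{-\alpha/4}$. For every $c$ and all large $M$, every event $A$ decided by a circuit of size at most $M^c$ satisfies*
$$
|\mathcal P_1(A)-\mathcal P_0(A)|\le\epsilon_M\mathcal P_0(A)+M^{-c}.
$$

*Proof.* We may take $c$ to be an integer. Suppose that the claim fails for infinitely many $M$. Write $\mu_i=\mathcal P_i(A)$ and $\bar\mu=\max(\mu_0,\mu_1)$. For large such $M$,
$$
\bar\mu\ge M^{-c},\qquad|\mu_1-\mu_0|\ge M^{-\alpha/4}\bar\mu.
$$

Let $V=\lceil M^{1+\alpha}\rceil$, and consider the two hypergraph laws on $V$ vertices with the same $p$. Average $1_A$ over $M^{2c+1}$ independent uniform injections. The mean is $\mu_i$ under law $i$. Under either law, $1_A$ is a function of a system. Apply Lemma A.1 with $2c/\nu\le\alpha/4$ and $\alpha D\ge2c$. Including the variance from sampling injections, the variance of the average is at most
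$$
CM^{-\alpha}\bar\mu^{2-2/\nu}+M^{-\alpha(D+1)}+M^{-2c-1}\le CM^{-3\alpha/4}\bar\mu^2=o(|\mu_1-\mu_0|^2).
$$
Thresholding at the midpoint gives a polynomial-size test $\psi$ whose two error probabilities tend to zero.

We turn $\psi$ into a test for $r$-uniform hypergraphs with labelling probability $p$. Take $V'=V(\lceil\log^2V\rceil+1)$ vertices, split them into groups of size $V$, and reserve one group. Let $(i_1,\dots,i_{r-2})$ be a tuple of distinct reserved vertices, which is empty if $r=2$. Within each other group, declare $S$ to be an edge when $S\cup\{i_1,\dots,i_{r-|S|}\}$ is an edge. Apply $\psi$ to each of these groups. Report a clique if, for some tuple, a majority of the groups do so.

For a fixed tuple under the null law, the groups are independent null instances. The type I error is therefore at most $V^{r-2}e^{-\Omega(\log^2V)}=o(1)$. Under the planted law, $pV\to\infty$, so a tuple of labelled vertices exists with probability tending to one. For that tuple, the groups are independent planted instances. The type II error is thus also $o(1)$.

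Given the number $k$ of labelled vertices, the clique is uniform. So some fixed $k\le2pV'$ also has error sum $o(1)$. Finally,
$$
2pV'=O(M^{1/2}\log^2M)\le(V')^{1/2-\alpha/4}
$$
for large $M$. This contradicts H3. ∎

*Proof of Lemma 4.1.* Let $\mathcal Q$ be the compact convex set of laws whose density with respect to $\mathcal P_0$ lies in $[1-\epsilon_M,1+\epsilon_M]$. Suppose that no member has the required property. By the minimax theorem, there is a convex combination $f$ of circuits of size at most $M^c$ and their negations such that
$$
\mathbb E_{\mathcal P_1}f-\mathbb E_{\mathcal P}f>M^{-c}\qquad\text{for all }\mathcal P\in\mathcal Q.
$$
There are at most $2^{M^r}$ hypergraphs. By Hoeffding's inequality and a union bound, some average $\bar f$ of $\lceil M^{2c+r+1}\rceil$ of these circuits is uniformly within $M^{-c}/4$ of $f$. It satisfies the last display with $M^{-c}/2$ on the right. The sets $A_u=\{\bar f>u\}$ and their complements have circuits of size at most $M^{c'}$, for some fixed $c'\ge c+1$.

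Let $u_*$ be a median of $\bar f$ under $\mathcal P_0$. Define $\mathcal P\in\mathcal Q$ to have density $1+\epsilon_M$ on $\{\bar f>u_*\}$ and $1-\epsilon_M$ on $\{\bar f<u_*\}$. On ties, use the intermediate constant that makes the total mass one.

Apply Lemma A.2 to $A_u$ if $u\ge u_*$, and to its complement otherwise. In both cases, $\mathcal P_1(A_u)\le\mathcal P(A_u)+M^{-c'}$. Integrating over $u\in[0,1]$ gives $\mathbb E_{\mathcal P_1}\bar f-\mathbb E_{\mathcal P}\bar f\le M^{-c'}$, a contradiction. ∎

### B Proof of Theorem 4.2

Given $z_T=a$, the vector $W$ is independent of $Z$, and its law does not involve the subtest parameters. We replace this law by one that hardly depends on $a$.

**Step 1: Generating $W$ from a hypergraph.** The *outside set* of a composite item is the set of blocks outside $T$ that it requires. For $b\notin T$, let $D_b$ collect the responses to the anchors of $b$ and to the at most $2^r$ composite items with outside set $\{b\}$. Write $D=(D_b)$ and $W=(D,W')$.

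Given $a$, the pairs $(z_b,D_b)$ are independent. Response probabilities are bounded away from $0$ and $1$, so Bayes' rule gives
$$
p_b:=\mathbb P(z_b=1\mid a,D_b)\le C_0\pi_b\le p,\qquad p:=C_0K^{-\varepsilon}/\lambda.
$$
Set $M=\lceil3\lambda/p\rceil$. For large $K$,
$$
K^{\varepsilon/2}\le M\le K^3,\qquad pM\ge1,\qquad p^2M\le4C_0K^{-\varepsilon}\le M^{-\varepsilon/4}.
$$
Lemma 4.1 therefore applies with $\alpha=\varepsilon/8$.

Consider an outside set $S$ with $|S|\ge2$. An item with this outside set requires at most $r-2$ blocks of $T$, so there are at most $2^r-r-1$ such items. Let $F_{1,S}$ be their joint response law, given $a$, when all blocks in $S$ are mastered. Let $F_{0,S}$ be their law when all the responses are guesses. By H1 and the choice of $q$, we have $F_{0,S}\ge qF_{1,S}$.

Given $a$ and an independent hypergraph $G$ on $M$ vertices, generate $W$ as follows.

1. Draw $D$ from its true law given $a$. Mark each $b\notin T$ independently with probability $p_b/p$.
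2. If more than $M$ blocks are marked, draw all of $W'$ as guesses and stop. Otherwise, assign the marked blocks in order to distinct vertices of $G$.
3. Treat the outside sets $S$ with $|S|\ge2$ independently. If $S$ contains an unmarked block, use $F_{0,S}$. Otherwise, use $F_{1,S}$ when $S$ is an edge of $G$, and $(F_{0,S}-qF_{1,S})/(1-q)$ when it is not.

Given $a$, the marks are independent and their expected number is at most $\lambda/p$. The probability of stopping at the second stage is thus at most $(e/3)^M$.

Suppose that $G\sim\mathcal P_1$. Call a block mastered when it is marked and its vertex is labelled. With an unlimited supply of vertices, these indicators would be independent $\mathrm{Bernoulli}(p_b)$ variables given $(a,D)$. Given them, the last stage produces $F_{1,S}$ for fully mastered $S$ and $F_{0,S}$ for all other $S$, independently. Hence the output is within $(e/3)^M$ in total variation of the true law of $W$ given $a$.

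If $G\sim\mathcal P_0$, then $W'$ has the pure guessing law $F_0$, whatever $a$, $D$ and the marks are. Let $R_a$ denote the law of the output when $G\sim\mathcal P_*$.

**Step 2: Replacing the true law by $R_a$.** A row of $\mathbf Y$ or of $\mathbf Y^*$ is generated by first drawing $(a,Z)$ and then drawing $W$ given $a$. For $\mathbf Y$, the first draw has law $\mathbb P_{\beta'}(a,Z)$. For $\mathbf Y^*$, it has law $\mathbb P_{\beta'}(Z)\mathbb P_\beta(a\mid Z)$.

In either case, use Step 1 with independent hypergraphs $G_1,\dots,G_N$. Change their laws from $\mathcal P_1$ to $\mathcal P_*$ one at a time. When all other randomness is fixed, each response depends on at most one bit of $G_i$. So $\phi$ becomes a circuit in $G_i$ of size $K^c+O(K^r)$.

Since $M\ge K^{\varepsilon/2}$, the exponent in Lemma 4.1 can be chosen to cover this size and to make each change cost at most $K^{-2c}/4$. Replacing the true law of $W$ given $a$ by $R_a$ in both data sets then costs at most
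$$
2N\{K^{-2c}/4+(e/3)^M\}\le K^{-c}.
$$

**Step 3: The laws $R_a$ are close to each other.** When $a=\mathbf 0$, all composite responses in $D_b$ are guesses. The likelihood ratio of $D_b$ under $a$ against $\mathbf 0$ is therefore $1+\pi_b(\Lambda_b-1)$. Here $\Lambda_b$ is the likelihood ratio of those responses when $z_b=1$. It is bounded and, under $\mathbf 0$, has mean one given the anchors.

The likelihood ratio $L_a$ of $D$ consequently satisfies
$$
\mathbb E(L_a^2\mid z_T=\mathbf 0)\le\prod_b(1+C\,\mathbb E\pi_b^2)\le e^{C\lambda\bar\pi}\le1+CK^{-\varepsilon}.
$$
Let $R$ be the product of $F_0$ and the law of $D$ under $\mathbf 0$. By Lemma 4.1, $dR_a/dR$ lies between $(1-\epsilon_M)L_a$ and $(1+\epsilon_M)L_a$, where $\epsilon_M=2M^{-\varepsilon/32}$. Thus
$$
\chi^2(R_a\|R)\le CK^{-\varepsilon^2/32},\qquad R_{\mathbf 0}\ge R/2.
$$
Put $\bar R_Z=\sum_a\mathbb P_\beta(a\mid Z)R_a$. Bayes' rule gives $\mathbb P_\beta(\mathbf 0\mid Z)\ge1-C\bar\pi\ge1/2$, so $\bar R_Z\ge R/4$. The triangle inequality in $L^2(R)$ now yields
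$$
\chi^2(R_a\|\bar R_Z)\le CK^{-\varepsilon^2/32}\qquad\text{for all }a,Z.\tag{B.1}
$$

**Step 4: Comparing the two data sets.** After Step 2, the row laws are
$$
\Pi(Z,W)=\sum_a\mathbb P_{\beta'}(a,Z)R_a(W),\qquad\Pi^*(Z,W)=\mathbb P_{\beta'}(Z)\bar R_Z(W).
$$
Since $\sum_a\mathbb P_\beta(a,Z)(R_a-\bar R_Z)=0$, we have
$$
\Pi-\Pi^*=\sum_a\{\mathbb P_{\beta'}(a,Z)-\mathbb P_\beta(a,Z)\}(R_a-\bar R_Z).
$$
The Cauchy–Schwarz inequality and (B.1) give
$$
\chi^2(\Pi\|\Pi^*)\le2^rCK^{-\varepsilon^2/32}\Delta(\beta')\le K^{-2\delta}\Delta(\beta').
$$
The Kullback–Leibler divergence is at most $\chi^2$ and adds over rows. By Pinsker's inequality, the laws of the two samples are within $K^{-\delta}\sqrt{N\Delta(\beta')}$ in total variation. ∎

### C Proof of Theorem 4.3

**Lemma C.1.** *Assume H1. Suppose that the eight cell frequencies of the anchors of attribute $k$ are within $\epsilon$ of their probabilities, and that $\epsilon/\rho_k$ is sufficiently small. Then the anchor step estimates $\rho_k$ with error $O(\epsilon)$, and the six success probabilities with error $O(\epsilon/\rho_k)$.*

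*Proof.* Write $\rho=\rho_k$ and $d_l=\theta_{l1}-\theta_{l0}\ge l_1-u_0$. The population moments are
$$
C_{ll'}=\rho(1-\rho)d_ld_{l'},\qquad C_{123}=\rho(1-\rho)(1-2\rho)d_1d_2d_3.
$$
They give $s=(1-2\rho)/\sqrt{\rho(1-\rho)}$ and $s^2+4=1/\{\rho(1-\rho)\}$. So the formulas are exact at the population moments.

Each moment has error $O(\epsilon)$. Each covariance therefore has relative error $O(\epsilon/\rho)$, and $s$ has error $O(\epsilon\rho^{-3/2})$. The derivative of $\hat\rho$ in $s$ is $-2(s^2+4)^{-3/2}$, which is $O(\rho^{3/2})$ between the true and estimated values. Hence $\hat\rho-\rho=O(\epsilon)$. The other bounds follow by substitution. ∎

**Lemma C.2.** *Under H1:*

*(i) $\pi\le C\prod_{b\in T}\pi_b$, and $m^2\le\mathbb E\pi^2\le Cv$;*

*(ii) $v\le C\rho_k^2\bar\pi^2$ for every attribute $k$ required by item $j$;*

*(iii) $v\le C\bar\pi^2v'$, where $v'$ is the analogue of $v$ for any other composite item of the subtest.*

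*Proof.* The first bound follows from (3.1), which contains boundedly many response probabilities. Let $Y_l$ be an anchor of a required attribute $k$. Then
$$
\operatorname{Cov}(\pi,Y_l)=\operatorname{Cov}(\eta,Y_l)=m(1-\rho_k)d_l.
$$
Since $\operatorname{Var}Y_l\le1/4$ and $\rho_k\le1/2$, we obtain $v\ge m^2d_l^2$. This proves (i).

For (ii), the block containing $k$ has $\pi_b\le C\rho_k$, and $T$ contains another block. For (iii), let the other item have block set $T'\subsetneq T$ and posterior probability $\pi'$. By (i) and Jensen's inequality,
$$
v\le C\bar\pi^2\,\mathbb E\prod_{b\in T'}\pi_b^2\le C\bar\pi^2\,\mathbb E\pi'^2\le C\bar\pi^2v'.\qquad∎
$$

*Proof of (a).* We use induction on $|T|$. The recursive step is empty for $|T|=2$. Put
$$
\zeta=\bar\pi\log^2K/\sqrt{Nv}.
$$
With probability tending to one, all relevant anchor frequencies have error at most $\epsilon=\sqrt{(\log K)/N}$. There are $O(\log K)$ required attributes, and Lemma C.2(ii) gives $\sum_k\epsilon/\rho_k=O(\zeta)=o(1)$. By Lemma C.1, each $\pi_b$ is estimated with relative error $O(\zeta)$, uniformly over response patterns. The same holds for $1-\pi_b$, because $\bar\pi\to0$.

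By induction and Lemma C.2(iii), the parameters of the other composite items are estimated with error $O_P\{(Nv')^{-1/2}\}=O_P(\zeta)$. Formula (3.1) then gives
$$
\max_i|\hat\pi^{(i)}/\pi^{(i)}-1|=O_P(\zeta).\tag{C.1}
$$

The empirical mean of $\pi$ has variance $v/N=o(v)$. That of $\pi^2$ has variance at most $Cv/N=o(v^2)$. Together with (C.1), these facts show that the empirical mean $\hat m$ and variance $\hat v$ of the $\hat\pi^{(i)}$ satisfy
$$
(\hat m-m)/\sqrt v\to0,\qquad\hat v/v\to1
$$
in probability. The fitted value is $\hat\theta_x=\sum_iw_iY_{ij}$, where
$$
w_i=\frac1N\Big\{1+\frac{(x-\hat m)(\hat\pi^{(i)}-\hat m)}{\hat v}\Big\},\qquad
\|w\|^2=(1+o_P(1))\frac{\omega(x)}N.
$$
Write $\mu(u)=\theta_0+(\theta_1-\theta_0)u$. Least squares reproduces linear functions, so
$$
\hat\theta_x-\theta_x=\sum_iw_i\{Y_{ij}-\mu(\pi^{(i)})\}+(\theta_1-\theta_0)\sum_iw_i(\pi^{(i)}-\hat\pi^{(i)}).
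$$
By (C.1) and the Cauchy–Schwarz inequality, the second term is $\|w\|\,O_P(\zeta\sqrt{Nv})=o_P(\|w\|)$.

The weights depend only on $X_1,\dots,X_N$. Given these, the first term is a sum of independent centred variables. Its variance is $(1+o(1))\theta_0(1-\theta_0)\|w\|^2$, because $\pi\le C\bar\pi^2\to0$. Also,
$$
\max_iw_i^2/\|w\|^2\le(1+1/\hat v)/N\to0
$$
in probability. The Lindeberg central limit theorem gives (a).

*Proof of (b).* Suppose that $\beta'$ changes only $\theta_0$ and $\theta_1$. Then
$$
|\mathbb P_{\beta'}(a,Z)-\mathbb P_\beta(a,Z)|=\mathbb P(a,X)\,|\theta'_u-\theta_u|,
$$
where $u=1$ if $a=\mathbf 1$ and $u=0$ otherwise. Since $\mathbb P_{\beta'}(Z)\ge\mathbb P(X)/C$, Lemma C.2(i) gives
$$
\Delta(\beta')\le C\{(\theta_0'-\theta_0)^2+v(\theta_1'-\theta_1)^2\}.\tag{C.2}
$$
For $u\in[0,1]$, the Cauchy–Schwarz inequality gives
$$
\Big\{\frac{\sigma_x\omega(u)}{\omega(x)}\Big\}^2\le\frac1N\Big\{1+\frac{(u-m)^2}v\Big\}.\tag{C.3}
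$$
Hence, for fixed $h$, the parameter $\beta_h$ eventually satisfies H1, and $N\Delta(\beta_h)=O(1)$.

The likelihood ratio of one row of $\mathbf Y^*$, under $\beta_h$ against $\beta$, is $1+hU$, where
$$
U=\frac{\sigma_x\omega(\pi)}{\omega(x)}\cdot\frac{Y_j-\mu(\pi)}{\mu(\pi)\{1-\mu(\pi)\}}.
$$
Here $\mathbb EU=0$, and $\sup|U|\to0$ by (C.3). Since $\mathbb E\omega(\pi)^2=\omega(x)$ and $\mu(\pi)-\theta_0\to0$ uniformly, we have $N\mathbb EU^2\to1$. The log-likelihood ratio of $\mathbf Y^*$ is therefore
$$
h\sum_iU_i-h^2/2+o_P(1),\qquad\sum_iU_i\Rightarrow\mathcal N(0,1).
$$

This is local asymptotic normality with unit information. In any such sequence of experiments, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator sequence $\tilde h$ satisfies
$$
\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_{K\to\infty}\ \max_{h\in F}\ \mathbb E_h\ell(|\tilde h-h|)\ge\mathbb E\ell(|\mathcal N(0,1)|).
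$$
Apply it to $\tilde h=\{\tilde\theta(\mathbf Y^*)-\theta_x\}/\sigma_x$.

Whether $\tilde\theta$ lies in a given interval is decided by a circuit of polynomial size, with a bound that does not depend on the interval. By Theorem 4.2, these probabilities for $\mathbf Y$ and $\mathbf Y^*$ differ by $o(1)$ under each $\beta_h$, uniformly over intervals. Integrating against $d\ell$ transfers the risk bound to $\tilde\theta(\mathbf Y)$.

Finally, $m$ and $v$ do not depend on $h$. Part (a) holds along every bounded sequence of values of $h$, which gives equality for Algorithm 1.

*Proof of (c).* By (C.2), $N\Delta(\beta')\le CNv\to0$. Theorem 4.2 allows us to replace $\mathbf Y$ by $\mathbf Y^*$ under both parameters. Also,
$$
\chi^2\{\mathbb P_\beta(Z)\,\|\,\mathbb P_{\beta'}(Z)\}\le2^r\Delta(\beta').
$$
So the total variation distance between the two laws of $\mathbf Y^*$ tends to zero. ∎

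### D Proof of Theorem 4.4

**Recovery of the mastered blocks.** For one respondent, join two blocks when the item for that pair is answered correctly. Fix $u_0<t_1<t_2<l_1$. Call a set $A$ of blocks *dense* if each member has at least $t_2|A|$ neighbours in $A$. Let $\hat A$ be a largest dense set, and let $A_*$ be the set of mastered blocks.

Outside an event of negligible probability, the following statements hold.

1. $|A_*|\ge K^\varepsilon/2$, and $A_*$ is dense.
2. Each block outside $A_*$ has at most $t_1|A_*|$ neighbours in $A_*$.
3. For all $A$ and all $B\subset A\setminus A_*$ with $|B|\ge\log^2K$, the degrees in $A$ of the members of $B$ sum to less than $t_2|A||B|$.

The first two follow from Chernoff and Hoeffding bounds. For the third, condition on $A_*$. The sum has mean at most $u_0|A||B|$ and consists of at most $|A||B|$ independent terms in $[0,2]$. It reaches the threshold with probability at most $\exp\{-(t_2-u_0)^2|A||B|/2\}$. There are at most $(2K)^s$ pairs $(A,B)$ with $|A|=s$. The resulting sum over $s\ge\log^2K$ is negligible.

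Suppose that $A\ne A_*$ is dense and $|A|\ge|A_*|$. Then $B=A\setminus A_*$ is nonempty, and statement 3 forces $|B|<\log^2K$. A member of $B$ thus has at most $t_1|A_*|+\log^2K<t_2|A|$ neighbours in $A$, a contradiction. Hence $\hat A=A_*$.

**The estimator.** Let $\check\theta_x$ be the proportion of correct responses to item $j$ among respondents whose recovered ideal response is $x$. For $N\le K^{O(1)}$, all respondents are classified correctly with probability tending to one. The binomial central limit theorem gives the stated limit.

**The Fisher bound.** Let $I^+$ be the information when all the $z_b$ are observed along with the responses. It is block diagonal. Each composite-item parameter $\theta_{jx}$ forms its own block, equal to $\mathbb P(\eta_j=x)/\{\theta_{jx}(1-\theta_{jx})\}$.

The remaining block dominates the information in the anchors alone, which is block diagonal over attributes. For attribute $k$, that information dominates $\Gamma_k^\top\Gamma_k$, where $\Gamma_k$ is the Jacobian of the eight cell probabilities. By Lemma C.1, the singular values of $\Gamma_k$ are at least $\rho_k/C$. Condition H4 therefore bounds the smallest eigenvalue of $I^+$ below by $K^{-C}$.

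The difference $I^+-I$ is the expected conditional covariance of the augmented score given the responses. This score has norm at most $K^C$, and the responses determine it outside a negligible event. So $I^+-I$ has negligible trace. It follows that $(1-o(1))I^+\preceq I\preceq I^+$. Inverting completes the proof. ∎

### E Proofs of Corollaries 5.1 and 5.2

*Corollary 5.1.* Here $m\asymp K^{-t\gamma}$, and H4 holds for $0<\gamma<1$. Theorem 4.4 gives (a). Lemma C.2(i) gives $\pi\le Cm$ and $v\asymp m^2$. For $1/2<\gamma<1$, we have $\lambda\bar\pi=O(K^{1-2\gamma})$, so H2 holds and Theorem 4.3 gives (c).

For (5.1), note that $\pi/(\rho_1\rho_2)$ is uniformly $1+o(1)$ times the likelihood ratio of the six anchors under mastery against guessing. The second moment of this ratio is $(1+o(1))\chi$.

For (b), let $k$ be a required attribute. Let $S_{ik}$ be the number of two-attribute items involving $k$ that respondent $i$ answers correctly. Given $\xi_{ik}$, this is a sum of $K-1$ independent Bernoulli variables. Its two conditional means differ by at least
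$$
d=(l_1-u_0)(K-1)K^{-\gamma}.
$$
With probability at least $1-2rN\exp\{-\Omega(K^{1-2\gamma})\}$, all these scores lie within $d/5$ of their conditional means. With probability tending to one, each required attribute is also lacked by some respondent. On these events,
$$
\xi_{ik}=1\quad\text{if and only if}\quad S_{ik}>\min_{i'}S_{i'k}+d/2.
$$
So the ideal responses are recovered in polynomial time. The proportion used in Appendix D then attains the Fisher bound. ∎

*Corollary 5.2.* The likelihood ratio of three anchors is at most $19^3$, so $\bar\pi\le\kappa^L$. Also, $\sum_b\mathbb P(z_b=1)\asymp\kappa^{-L/2}$ and $\log K\asymp L$. Thus H1, H2 and H4 hold for a small $\varepsilon$. Since $\pi\le\kappa^{2L}$,
$$
m/v\ge m/\mathbb E\pi^2\ge\kappa^{-2L}.
$$

Now let the anchors have slipping and guessing parameters $0.2$. The posterior probability of an attribute, averaged over its masters, is
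$$
\frac{0.512^2+0.008^2}{0.52}+\frac{0.384^2+0.096^2}{0.48}<0.8307.
$$
Since $\mathbb E\pi^2=m\,\mathbb E(\pi\mid\eta=1)$, we obtain $m/v\ge0.8307^{-2L}\ge2^{0.535L}$. For large $L$, we have $K\le2^{1.001L}$. The claim follows from (4.1). ∎
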